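# Worst-Case Efficiency of Extrapolated Parallel Subgradient Projections with Countably Many Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The extrapolated method of parallel subgradient projections (EMOPSP) finds, as a weak limit, a solution to countably many convex inequalities. We determine how large its weighted squared infeasibility, summed over $N$ iterations, can be. The functionals are 1-Lipschitz, the control is fixed in advance and has blocks of bounded size, and the other parameters are chosen online by a deterministic rule. Matching upper and lower bounds are obtained for all evenly spaced admissible controls, and an order-optimal control is identified. We then examine the dyadic control given as an example with EMOPSP, weighting each constraint by its frequency of activation. With exact projections and bounded relaxations, the best of the first $N$ iterates has infeasibility $O(N^{-1}\log^2N)$, and $O(N^{-1})$ if the sets are affine. If either subgradient projections or extrapolated relaxations are introduced, the worst-case order becomes exactly $N^{-1/2}$. The examples depend on $N$ and require dimension $N+2$.**

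## I. Introduction

A set theoretic recovery problem is specified by convex functionals $(g_i)_{i\in I}$ on a Hilbert space $\Xi$, each of which expresses one property of the unknown image. The task is to

$$\text{find } a\in S=\bigcap_{i\in I}S_i,\quad\text{where } S_i=\{a\in\Xi\mid g_i(a)\le0\}.\tag{1}$$

Combettes' algorithm EMOPSP [3] departs from periodic projections in three ways. It uses subgradient projections, it lengthens the averaged step by Pierra's extrapolation [12], and it accepts infinitely many constraints. Under a boundedness condition on the subgradients, its orbits converge weakly to a solution whenever the control is *admissible*, that is, whenever each set $S_i$ is activated at least once every $M_i$ iterations [3, Theorem 3]. The example of such a control in [3], which we call *dyadic*, activates the $j$th pair of sets every $2^j$ iterations.

That theorem gives no rate. It therefore does not indicate how to choose the numbers $M_i$, or whether the three devices remain beneficial when combined. The purpose of this paper is to find how far it can be made quantitative. Progress is measured by a sum $\Phi$ of squared constraint violations with weights $(w_i)_{i\in I}$. For 1-Lipschitz functionals, preassigned controls with bounded blocks, deterministic online parameter rules, and $\dim\Xi\ge N+2$, the results are as follows.

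- If the activations of each $S_i$ are spaced by about $M_i$, the worst-case order of $\sum_{n<N}\Phi(a_n)$ is $\max_{M\le\sqrt N}M^2\sum_{M_i\ge M}w_i$, whatever the relaxation rule.
- For nonincreasing weights, it is optimal to activate $S_i$ with frequency proportional to $\sqrt{w_i+w_{i+1}+\cdots}$, up to a cutoff index.
- Under dyadic control with $w_i$ proportional to $1/M_i$, unextrapolated exact projections reach $\Phi\le\zeta$ in $O(\zeta^{-1}\log^2(1/\zeta))$ iterations. Extrapolated exact projections need on the order of $\zeta^{-2}$ iterations in the worst case, and so do subgradient projections.

Thus, under that control, each of the two devices meant to save work can nearly square the number of iterations.

Section II fixes the notation, and Section III reviews earlier estimates. General controls are treated in Section IV and the dyadic control in Section V. Section VI concludes the paper. All proofs are in the Appendix.

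## II. Preliminaries

### A. Notations and Assumptions

$\Xi$ is a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, norm $\|\cdot\|$, and distance $d$. The index set is $I=\{1,2,\dots\}$, and $P_i$ is the projector onto $S_i$. The letter $c$ stands for positive absolute constants, which may change from one occurrence to the next.

A *problem* consists of convex 1-Lipschitz functionals $(g_i)_{i\in I}$ with $S\ne\varnothing$ and a starting point $a_0$. We put $R=d(a_0,S)$ and call the problem *normalized* if $R\le1$. Positive weights $(w_i)_{i\in I}$ with sum 1 are given, and

$$\Phi(a)=\frac12\sum_{i\in I}w_i\max\{g_i(a),0\}^2\le\frac12\sum_{i\in I}w_i\,d(a,S_i)^2.\tag{2}$$

When $g_i=d(\cdot,S_i)$, equality holds and $\Phi$ is the proximity function of [3].

### B. Algorithm

Fix $\varepsilon\in\,]0,1[$, an integer $C\ge1$, and $\delta\in\,]0,1/C]$. A *control* is a sequence $(I_n)_{n\ge0}$ of nonempty subsets of $I$, fixed in advance, with $\operatorname{card}I_n\le C$. The set $S_i$ is *activated* at iteration $n$ if $i\in I_n$. Its subgradient projection is then

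$$P_{i,n}(a_n)=a_n-\frac{g_i(a_n)}{\|t_{i,n}\|^2}\,t_{i,n},\qquad t_{i,n}\in\partial g_i(a_n),$$

if $a_n\notin S_i$, and $P_{i,n}(a_n)=a_n$ otherwise. The choice $g_i=d(\cdot,S_i)$ gives the exact projection. With $r_{i,n}=\|P_{i,n}(a_n)-a_n\|$, EMOPSP is the recursion

$$a_{n+1}=a_n+\lambda_n\sum_{i\in I_n}w_{i,n}\big(P_{i,n}(a_n)-a_n\big),\qquad\varepsilon\le\lambda_n\le(2-\varepsilon)L_n,\tag{3}$$

where

$$L_n=\frac{\sum_{i\in I_n}w_{i,n}r_{i,n}^2}{\big\|\sum_{i\in I_n}w_{i,n}(P_{i,n}(a_n)-a_n)\big\|^2}\ge1.$$

We set $L_n=1$ if no activated set is violated. The numbers $w_{i,n}\ge0$ sum to 1, and $w_{i,n}\ge\delta$ when $a_n\notin S_i$.

Let $a^\star$ be the projection of $a_0$ onto $S$, and put $\beta_n=\|a_n-a^\star\|^2-\|a_{n+1}-a^\star\|^2$. From [3, (A7) and (A10)],

$$\varepsilon\lambda_n\sum_{i\in I_n}w_{i,n}r_{i,n}^2\le\beta_n\quad\text{and}\quad\|a_{n+1}-a_n\|^2\le2\beta_n/\varepsilon.\tag{4}$$

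Hence $d(a_n,S)\le R$ for every $n$, and

$$\sum_{n\ge0}\sum_{i\in I_n}r_{i,n}^2\le\frac{R^2}{\varepsilon^2\delta},\qquad\sum_{n\ge0}\|a_{n+1}-a_n\|^2\le\frac{2R^2}{\varepsilon}.\tag{5}$$

Since $\|t_{i,n}\|\le1$, we also have $g_i(a_n)\le r_{i,n}$ for $i\in I_n$.

### C. Strategies and Performance

A *strategy* is a deterministic rule that selects $(w_{i,n})_{i\in I_n}$ and $\lambda_n$ from $a_0$ and the data $(g_i(a_k),t_{i,k})$, $i\in I_k$, $k\le n$. The *cumulative infeasibility* of an orbit is

$$\Gamma_N=\sum_{n<N}\Phi(a_n),\qquad\text{so that}\qquad\min_{n<N}\Phi(a_n)\le\Gamma_N/N.$$

For a given control and strategy, $\Gamma_N^*$ is the supremum of $\Gamma_N$ over all orbits of normalized problems. Taking $g_i=\|\cdot\|$ and $\|a_0\|=1$ shows that $\Gamma_N^*\ge1/2$.

The control is *admissible* with constants $(M_i)_{i\in I}$ if any $M_i$ consecutive iterations include an activation of $S_i$. It is *$\rho$-even*, where $\rho\ge1$, if in addition distinct activations of $S_i$ are at least $M_i/\rho$ iterations apart.

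## III. Earlier Efficiency Estimates

### A. Deterministic Control

For finitely many sets, linear rates are known under regularity assumptions on the intersection [1]. Without such assumptions, polynomial bounds on the residuals of cyclic projections onto subspaces appear in [7] and [14]. The former paper also gives a lower bound of order $m^2/N$ on the mean squared residual for $m$ subspaces. These estimates deteriorate as $m$ grows.

Admissible control of infinite families goes back to [2]. The results of [3], and those of [5], [6] on products of countably many orthogonal projections, concern convergence itself.

### B. Random Control

Suppose that one index is drawn independently at each iteration with probabilities $(w_i)_{i\in I}$, and that $\lambda_n=1$. The conditional expectation of $\beta_n$ is then at least $2\Phi(a_n)$, so that

$$\mathsf E\,\Gamma_N\le R^2/2\quad\text{for every }N.\tag{6}$$

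This is the standard argument for random projection methods [13]. It applies equally to exact and subgradient projections. For random blocks, extrapolation is known to improve the rate estimates [10].

### C. Discussion

Estimate (6) is the natural benchmark for a deterministic control. We know of no earlier matching bounds for admissible control of infinite families, nor of an example in which extrapolation worsens the exponent of the worst-case rate.

Several of our tools have precedents. Proposition 1 is a discrete one-dimensional form of Dorronsoro's estimate [4]. Leading a point along a sphere by constraints of rapidly decaying size is an idea of Hundal [9]. Defining the problem after the algorithm has run is the resisting oracle technique [11]. The proof of Theorem 4(i) uses an iterate in place of a solution in a distance inequality, as is done in [8] and [15].

## IV. General Controls

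### A. Upper Bound

Between two activations of $S_i$, convexity bounds $g_i$ along the chord joining the two iterates. What must be estimated is therefore the deviation of the orbit from its chords.

*Proposition 1:* Let $(a_n)_{n\ge0}$ be any sequence in $\Xi$. Let $b_j(n)$ be the maximum of

$$\left\|a_n-\frac{(l-n)a_k+(n-k)a_l}{l-k}\right\|$$

over the integers $k,l$ with $\max\{0,n-2^j\}\le k\le n<l\le n+2^j$. Then

$$\sum_{j\ge0}\sum_{n\ge0}4^{-j}b_j(n)^2\le384\sum_{n\ge0}\|a_{n+1}-a_n\|^2.\qquad\square$$

For an admissible control define, with $M$ an integer,

$$\Theta_N=\max_{1\le M\le\sqrt N}\ M^2\sum_{i:\,M_i\ge M}w_i.\tag{7}$$

*Theorem 1:* Under admissible control, every orbit of EMOPSP satisfies $\Gamma_N\le c\,\varepsilon^{-2}\delta^{-1}\Theta_NR^2$. □

### B. A Slow Orbit

The lower bounds rest on an orbit that moves at speed about $N^{-1/2}$ and renews its direction over about $M$ iterations. Let $N$ and $M$ be integers with $4/\varepsilon\le M\le\sqrt N$, and set

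$$\theta=\frac1{6\sqrt N},\qquad\sigma=1-\frac1M.$$

Take orthonormal vectors $p_0,q_0,e_1,\dots,e_{N-1}$ and numbers $\mu_0,\dots,\mu_{N-1}$ in $[\varepsilon,2-\varepsilon]$. Define $\psi_n\in\,]0,\pi/2[$ by

$$\tan\psi_n=\frac{\mu_n\sin\theta\cos\theta}{1-\mu_n\sin^2\theta}.\tag{8}$$

For $n+1<N$, define the orthonormal pair

$$\begin{aligned}p_{n+1}&=\cos\psi_n\,p_n+\sin\psi_n\,q_n,\\q_{n+1}&=\sigma(\cos\psi_n\,q_n-\sin\psi_n\,p_n)+\sqrt{1-\sigma^2}\,e_{n+1}.\end{aligned}\tag{9}$$

Finally, put $\nu_n=\sin\theta\,p_n-\cos\theta\,q_n$, $\tau_n=\sum_{k<n}\psi_k$, and

$$a_0=p_0,\qquad a_{n+1}=a_n-\mu_n\langle a_n\mid\nu_n\rangle\nu_n,\qquad\ell_n=\exp(-\tau_n\cot\theta)\,\langle\cdot\mid\nu_n\rangle.\tag{10}$$

Note that $a_n$ and $\ell_n$ depend only on $\mu_0,\dots,\mu_{n-1}$.

*Proposition 2:* For every $n<N$, we have $a_n=\|a_n\|p_n$ and the following hold.

(i) $\ell_n(a_n)>\max\{0,\ell_k(a_n)\}$ for every $k<N$ with $k\ne n$.

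(ii) The distance from $a_n$ to $\operatorname{span}\{p_k,q_k\mid k<N,\ |k-n|\ge M\}$ is at least $c\,\varepsilon^2M/\sqrt N$. □

By (i), the sequence (10) consists of relaxed subgradient projections for the single functional

$$G=\max_{k<N}\ell_k.\tag{11}$$

By (ii), a subspace can contain the orbit at prescribed times and be far from it in between.

### C. Lower Bound

Let $f_i$ be the fraction of the first $N$ iterations at which $S_i$ is activated.

*Theorem 2:* Suppose that $\dim\Xi\ge N+2$, and take any control and any strategy. For each integer $M\in[4/\varepsilon,\sqrt N]$ there is a normalized problem such that

$$g_i(a_n)\ge c\,\varepsilon^2M/\sqrt N\tag{12}$$

whenever $n<N$ and $S_i$ is not activated at any $k<N$ with $|k-n|<M$. Consequently,

$$\Gamma_N^*\ge c\,\varepsilon^4\max_{1\le M\le\sqrt N}\ M^2\sum_{i:\,f_i\le1/(4M)}w_i.\qquad\square\tag{13}$$

*Corollary 1:* Suppose that $\dim\Xi\ge N+2$ and that the control is $\rho$-even. Then, for every strategy, $\Gamma_N^*/\Theta_N$ lies between two positive constants that depend only on $\varepsilon$, $\delta$, and $\rho$. □

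### D. Optimal Control

Label the sets so that $w_1\ge w_2\ge\cdots$, and put

$$T_i=\sum_{k\ge i}w_k,\qquad Z_k=\sum_{i\le k}\sqrt{T_i},\qquad Z_0=0.$$

*Theorem 3:* Suppose that $\dim\Xi\ge N+2$. Up to factors depending only on $\varepsilon$, $\delta$, and $C$, the infimum of $\Gamma_N^*$ over all controls and strategies equals

$$\min_{k\ge0}\big(Z_k^2+NT_{k+1}\big).\tag{14}$$

If $k$ is a minimizer, this order is attained by an admissible control that activates one set per iteration and has $M_i\le4Z_k/\sqrt{T_i}$ for $i\le k$. If $\dim\Xi=+\infty$, a control and a strategy with $\sup_N\Gamma_N^*<+\infty$ exist if and only if $\sum_i\sqrt{T_i}<+\infty$. □

For instance, let $w_i$ be proportional to $i^{-b}$. Then (14) is bounded if $b>3$, of order $\log^2N$ if $b=3$, and of order $N^{(3-b)/2}$ if $1<b<3$. In the last two cases no preassigned control, admissible or not, matches (6).

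## V. The Dyadic Control

In this section $C\ge2$ and the control is the admissible example of [3, Section V-C], namely

$$I_n=\{2j-1,2j\}\quad\text{when}\quad n+1\equiv2^{j-1}\pmod{2^j}.\tag{15}$$

Both sets of the $j$th pair have period $M_i=2^j$. We give each set its share of the activations as its weight:

$$w_i=1/(2M_i).\tag{16}$$

Then $\Theta_N\le2\sqrt N$, and Theorem 1 shows that every orbit satisfies

$$\min_{n<N}\Phi(a_n)\le c\,\varepsilon^{-2}\delta^{-1}R^2/\sqrt N.\tag{17}$$

### A. Accurate Projections and Bounded Relaxations

A much better estimate holds if, for some constants $\Lambda$ and $\kappa$,

$$(\forall n\ge0)(\forall i\in I_n)\quad\lambda_n\le\Lambda\quad\text{and}\quad d(a_n,S_i)\le\kappa\,r_{i,n}.\tag{18}$$

Exact projections with conventional relaxations satisfy (18) with $\Lambda=2$ and $\kappa=1$. Nothing is assumed about the way in which the sets intersect.

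*Theorem 4:* Assume (15), (16), and (18), and put $H=(\Lambda\varepsilon^{-1}+\kappa^2\varepsilon^{-2}\delta^{-1})R^2$. Then, for every $N$:

(i) $\Gamma_N\le100H\lceil\log_2N\rceil^2+R^2/2$.

(ii) If all the sets are affine subspaces, $\Gamma_N\le cH$. □

### B. The Cost of Extrapolation and of Subgradient Projections

If either half of (18) is removed, (17) is the best possible estimate.

*Theorem 5:* Assume (15) and (16), and let $N\ge25/\varepsilon^2$ and $\dim\Xi\ge N+2$. In each of the following cases there is a normalized problem such that

$$(\forall n<N)\quad\Phi(a_n)\ge c\,\varepsilon^4/\sqrt N.\tag{19}$$

(i) *Subgradient projections.* The strategy is arbitrary. The problem can be chosen so that $L_n=1$ for $n<N$, so no extrapolation occurs.

(ii) *Extrapolated exact projections.* The strategy takes $w_{i,n}=1/2$ and $\lambda_n\ge\varepsilon L_n$ whenever both activated sets are violated. The problem can be chosen so that each $S_i$ is a finite dimensional polyhedral cone and $g_i=d(\cdot,S_i)$. □

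### C. Discussion

With $\varepsilon\le0.1$, case (ii) covers the three extrapolated rules used in [3]: $\lambda_n=L_n$, $\lambda_n=1.9L_n$, and the centering rule that takes $L_n/2$ at every third iteration. On the very problem that yields (19), the choice $\lambda_n=1$ produces an iterate with $\Phi=O(N^{-1}\log^2N)$, by Theorem 4.

The worst-case values of $\min_{n<N}\Phi(a_n)$ under (15) and (16) are summarized below.

| Sets | Projections | Relaxations | Worst case |
|---|---|---|---|
| affine | exact | bounded | $O(N^{-1})$ |
| convex | exact | bounded | $O(N^{-1}\log^2N)$ |
| convex | exact | extrapolated | of order $N^{-1/2}$ |
| convex | subgradient | any strategy | of order $N^{-1/2}$ |

The loss comes from the interaction of these devices with the control, and there are two remedies. One is to enforce (18); in the example of Theorem 5(ii), $L_n$ grows exponentially with $n$. The other is to keep the weights (16) and give the $j$th pair a period of order $2^{j/2}$. By Theorem 1, $\Gamma_N$ is then bounded for every strategy.

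## VI. Conclusion

For Lipschitz constraints in high dimension, we have found the worst-case order of the cumulative infeasibility of EMOPSP under every evenly spaced admissible control, and the best order that any preassigned control can attain. Under the dyadic control with matching weights, extrapolation and subgradient projections each lower the exponent of the guaranteed rate from 1, up to logarithms, to 1/2.

The lower bounds do not cover controls that depend on the iterates or relaxations chosen with knowledge of the whole problem. Whether the logarithmic factor in Theorem 4(i) is necessary remains open.

## Appendix: Proofs

*Proof of Proposition 1:* Let $x:\mathbb R\to\Xi$ be the piecewise affine interpolant of $(a_n)_{n\ge0}$, constant on $]-\infty,0]$. We may assume that $\|x'\|_{L^2}^2=\sum_n\|a_{n+1}-a_n\|^2$ is finite.

Fix a translate of the dyadic grid of $\mathbb R$, and let $h_D$ be the Haar coefficient of $x'$ on the grid interval $D$. On $D$, the difference between $x$ and its chord is the sum, over the grid intervals $D'\subset D$, of $h_{D'}$ times a tent function of height $|D'|^{1/2}/2$ supported in $D'$. Let $b(D)$ be the supremum of the norm of this difference. Tents of equal width do not overlap, so the Cauchy–Schwarz inequality over the widths gives

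$$\frac{b(D)^2}{|D|}\le\frac14\Big(\sum_{m\ge0}2^{-m/2}\Big)\sum_{D'\subset D}\Big(\frac{|D'|}{|D|}\Big)^{1/2}\|h_{D'}\|^2.$$

Summing over $D$ and using Bessel's inequality, we get $\sum_Db(D)^2/|D|\le3\|x'\|_{L^2}^2$.

Now fix $J$ and translate the grid by a random amount, uniform in $[0,2^{J+2}[$. For $j\le J$, with probability $1/2$ the interval $[n-2^j,n+2^j]$ lies in a grid interval $D$ of length $2^{j+2}$. In that case $b_j(n)\le2b(D)$. Since $D$ contains $|D|$ integers,

$$\sum_n4^{-j}b_j(n)^2\le128\ \mathsf E\sum_{|D|=2^{j+2}}\frac{b(D)^2}{|D|}.$$

Sum over $j\le J$ and let $J\to+\infty$. ◊

*Proof of Theorem 1:* Put $M_0=\lfloor\sqrt N\rfloor$ and $\omega(M)=\sum_{M_i\ge M}w_i$. Then $\omega(M)\le\Theta_N/M^2$ for $M\le M_0$. We split the terms $w_i\max\{g_i(a_n),0\}^2$, $n<N$, into three groups, recalling that $g_i(a_n)\le R$.

The terms with $M_i\ge M_0$ total at most $NR^2\omega(M_0)\le4\Theta_NR^2$.

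The terms with $n<M_i<M_0$ total at most

$$R^2\sum_{M_i<M_0}w_iM_i\le R^2\sum_{M\le M_0}\omega(M)\le2\Theta_NR^2.$$

In the remaining terms, $M_i<M_0$ and $n\ge M_i$. The set $S_i$ is activated at some $k\in\,]n-M_i,n]$ and at some $l\in\,]n,n+M_i]$. Let $j$ satisfy $2^{j-1}<M_i\le2^j$. Since $g_i$ is convex and 1-Lipschitz,

$$g_i(a_n)\le\max\{r_{i,k},r_{i,l}\}+b_j(n).$$

Each activation of $S_i$ is used for at most $2M_i$ values of $n$, and $w_iM_i\le\Theta_N$. Moreover, the indices of this group that share a given $j$ have total weight at most $4\Theta_N4^{-j}$. The third group therefore totals at most

$$4\Theta_N\sum_n\sum_{i\in I_n}r_{i,n}^2+8\Theta_N\sum_j\sum_n4^{-j}b_j(n)^2.$$

Proposition 1 and (5) complete the proof. ◊

*Proof of Proposition 2:* Since $\theta\le1/24$, (8) gives

$$\varepsilon\theta/2\le\psi_n\le\tan\psi_n\le3\theta\le\frac1{2M},\qquad\cot\theta\tan\psi_n\ge\varepsilon\cos^2\theta\ge\frac1M.\tag{A1}$$

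If $a_n=\|a_n\|p_n$, then

$$a_{n+1}=\|a_n\|\big((1-\mu_n\sin^2\theta)p_n+\mu_n\sin\theta\cos\theta\,q_n\big).$$

This is a positive multiple of $p_{n+1}$, with squared norm $\|a_n\|^2(1-\mu_n(2-\mu_n)\sin^2\theta)$. By induction, $a_n=\|a_n\|p_n$ and $1\ge\|a_n\|^2\ge1-N\theta^2\ge1/4$.

For $z\in\Xi$, put $\alpha_m=\langle z\mid p_m\rangle$ and $\gamma_m=\langle z\mid q_m\rangle$. By (9),

$$\begin{aligned}\alpha_{m+1}&=\alpha_m\cos\psi_m+\gamma_m\sin\psi_m,\\\gamma_{m+1}&=\sigma(\gamma_m\cos\psi_m-\alpha_m\sin\psi_m)+\sqrt{1-\sigma^2}\,\langle z\mid e_{m+1}\rangle.\end{aligned}\tag{A2}$$

(i) Since $\langle p_n\mid\nu_n\rangle=\sin\theta>0$, it suffices to show that

$$\langle p_n\mid\nu_k\rangle<\sin\theta\,\exp\big((\tau_k-\tau_n)\cot\theta\big)\quad\text{for }k\ne n.\tag{A3}$$

First let $k>n$, and take $z=p_n$. The last term of (A2) vanishes for $m\ge n$. As $\gamma_n=0$ and $|\alpha_m|\le1$, we get $|\gamma_k|\le\tau_k-\tau_n$. Hence

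$$\langle p_n\mid\nu_k\rangle=\alpha_k\sin\theta-\gamma_k\cos\theta\le\sin\theta\,\big(1+(\tau_k-\tau_n)\cot\theta\big),$$

which implies (A3).

Now let $k<n$, and take $z=\nu_k$. For $m\ge k$, (A2) is a linear recursion starting from $(\alpha_k,\gamma_k)=(\sin\theta,-\cos\theta)$. It preserves the cone

$$\mathcal K=\{(\alpha,\gamma)\mid\alpha\le0,\ \alpha+\gamma\le0\}.$$

Indeed, the generator $(0,-1)$ is sent to a vector with negative entries. The generator $(-1,1)$ is sent to a vector with negative first entry, whose entries sum to $\cos\psi_m\,((1+\sigma)\tan\psi_m-1/M)$. This sum is nonpositive by (A1).

Suppose that $\alpha_m>0$ and $y=-\gamma_m/\alpha_m\ge\cot\theta$, as is the case for $m=k$. Then $\gamma_{m+1}<0$ and

$$\alpha_{m+1}=\alpha_m\cos\psi_m\,(1-y\tan\psi_m).$$

If $\alpha_{m+1}\le0$, the pair has entered $\mathcal K$ and stays there. Otherwise,

$$\frac{\alpha_{m+1}}{\alpha_m}\le1-\psi_m\cot\theta<\exp(-\psi_m\cot\theta),\qquad-\frac{\gamma_{m+1}}{\alpha_{m+1}}=\frac{\sigma(y+\tan\psi_m)}{1-y\tan\psi_m}\ge y.$$

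The last inequality holds because $y\tan\psi_m\ge1-\sigma$ by (A1). By induction, $\alpha_n<\sin\theta\exp(-(\tau_n-\tau_k)\cot\theta)$ in all cases, which is (A3).

(ii) We construct a separating vector by prescribing a solution of (A2). All implied constants below are absolute. Put $h=\varepsilon\theta M/4$, so that $\theta\le h\le1$, and let

$$\chi(\tau)=h\max\{0,\,1-(\tau-\tau_n)^2/h^2\}^2.$$

Then $|\chi|\le h$, $|\chi'|\le2$, and $\chi'$ is $(8/h)$-Lipschitz. Define

$$\alpha_m=\chi(\tau_m)\quad(m\le N),\qquad\gamma_m=\frac{\alpha_{m+1}-\alpha_m\cos\psi_m}{\sin\psi_m}\quad(m<N).$$

If $|m-n|\ge M$, both $m$ and $m+1$ are at distance at least $M/2$ from $n$. By (A1), we then have $\alpha_m=\gamma_m=0$.

Taylor's formula gives $\gamma_m=\chi'(\tau_m)+O(\theta/h)$. Thus $\gamma_m=O(1)$, $\gamma_{m+1}-\gamma_m=O(\theta/h)$, and

$$\xi_{m+1}:=\gamma_{m+1}-\sigma(\gamma_m\cos\psi_m-\alpha_m\sin\psi_m)=O\Big(\frac\theta h+\frac1M+\theta\Big)=O\Big(\frac1{\varepsilon M}\Big).$$

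At most $2M$ of the numbers $\xi_m$ are nonzero, and $1-\sigma^2\ge1/M$. Therefore

$$z=\alpha_0p_0+\gamma_0q_0+(1-\sigma^2)^{-1/2}\sum_{m=1}^{N-1}\xi_me_m$$

has norm $O(1/\varepsilon)$. By (A2), $\langle z\mid p_m\rangle=\alpha_m$ and $\langle z\mid q_m\rangle=\gamma_m$ for all $m<N$. Hence $z$ is orthogonal to the span in (ii), whereas $\langle z\mid a_n\rangle=h\|a_n\|\ge h/2$. The distance is at least $h/(2\|z\|)\ge c\,\varepsilon^2M/\sqrt N$. ◊

*Proof of Theorem 2:* Run the strategy from $a_0=p_0$. At iteration $n<N$, report the value $\ell_n(a_n)$ and the gradient of $\ell_n$ for every $i\in I_n$. These data involve only $\mu_0,\dots,\mu_{n-1}$. All the subgradient projections equal $a_n-\langle a_n\mid\nu_n\rangle\nu_n$, so $L_n=1$ and the strategy returns some $\lambda_n\in[\varepsilon,2-\varepsilon]$. Set $\mu_n=\lambda_n$. The resulting sequence is (10).

After $N$ iterations, take $G$ as in (11) and define

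$$V_i=\operatorname{span}\{p_k,q_k\mid k<N,\ i\in I_k\},\qquad g_i=\max\{G,\ d(\cdot,V_i)\}.\tag{A4}$$

These functionals are convex and 1-Lipschitz, and they vanish at 0. The problem is therefore normalized. If $i\in I_n$ and $n<N$, then $a_n\in V_i$, and Proposition 2(i) shows that $g_i=\ell_n$ near $a_n$. The reported data are thus the only possible ones for this problem. Proposition 2(ii) yields (12).

If $f_i\le1/(4M)$, at most $2Mf_iN\le N/2$ indices $n$ are at distance less than $M$ from an activation of $S_i$ prior to $N$. Squaring (12) and summing proves the bound in (13) for $M\ge4/\varepsilon$. For smaller $M$, it follows from $\Gamma_N^*\ge1/2$. ◊

*Proof of Corollary 1:* The upper bound is Theorem 1. Let $M$ attain the maximum in (7). If $M<8\rho$, then $\Theta_N\le64\rho^2$, and $\Gamma_N^*\ge1/2$ suffices. Otherwise put $M'=\lfloor M/(8\rho)\rfloor\ge M/(16\rho)$. Every $i$ with $M_i\ge M$ satisfies

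$$f_i\le\frac\rho M+\frac1N\le\frac{2\rho}M\le\frac1{4M'}.$$

Now apply (13) with $M'$. ◊

*Proof of Theorem 3:* We begin with the upper bound. For $k=0$, it follows from $\Gamma_N^*\le N/2$. Let $k\ge1$. For $i\le k$, let $M_i$ be the least power of 2 that is at least $2Z_k/\sqrt{T_i}$. For $i>k$, let $M_i=2^{i-k+1}$. Then $\sum_i1/M_i\le1$.

As in the proof of Kraft's inequality, treat the indices in order of nondecreasing $M_i$ and assign to each an unused residue class modulo $M_i$. One exists because the classes already assigned have moduli dividing $M_i$ and total density less than 1. Give any remaining iteration to $S_1$. This control is admissible with constants $(M_i)_{i\in I}$.

Let $M\le\sqrt N$. If $i$ is the first index not exceeding $k$ with $M_i\ge M$, then all such indices have total weight at most $T_i$, and $M^2T_i\le16Z_k^2$. Hence $\Theta_N\le16Z_k^2+NT_{k+1}$, and Theorem 1 applies. When $\sum_i\sqrt{T_i}<+\infty$, the same construction with $k=+\infty$ serves for all $N$ at once.

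For the lower bound, take any control and strategy. By (13), there is a number $B$ with $1\le B\le c\,\varepsilon^{-4}\Gamma_N^*$ such that

$$\sum_{j:\,f_j\le1/(4M)}w_j\le B/M^2\qquad(1\le M\le\sqrt N).\tag{A5}$$

Let $k$ be the largest index with $T_k\ge4B/N$, or 0 if there is none. For $i\le k$, put

$$M=\big\lfloor\sqrt{B/T_i}\big\rfloor+1\le2\sqrt{B/T_i}\le\sqrt N.$$

The sum in (A5) is then less than $T_i$. Since the weights are nonincreasing, it must omit at least $i$ indices. Thus the $i$th largest frequency exceeds $1/(4M)\ge\sqrt{T_i/B}/8$. The frequencies sum to at most $C$, so $Z_k\le8C\sqrt B$ and

$$Z_k^2+NT_{k+1}\le(64C^2+4)B.$$

Finally, if (14) stays bounded as $N\to+\infty$, its minimizers tend to infinity because every $T_i$ is positive. This forces $\sup_kZ_k<+\infty$. ◊

*Proof of Theorem 4:* Put $u_{i,n}=\lambda_nw_{i,n}(P_{i,n}(a_n)-a_n)$ if $i\in I_n$, and $u_{i,n}=0$ otherwise. Let

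$$E_n=\sum_{i\in I_n}\big(\|u_{i,n}\|^2+d(a_n,S_i)^2\big).$$

By (4), (5), and (18), $\sum_nE_n\le H$. As $P_{i,n}(a_n)$ is the projection of $a_n$ onto a closed convex superset of $S_i$,

$$(\forall z\in S_i)\quad\langle u_{i,n}\mid a_n-z\rangle\le0.\tag{A6}$$

In any $2^j$ consecutive iterations, a set with $M_i\le2^j$ is activated exactly $2^j/M_i$ times, and exactly one iteration activates sets with $M_i>2^j$. In view of (2), it is enough to bound distances.

(i) Fix $m$. Put $F_0=0$ and, for $j\ge1$, define nonnegative numbers by

$$D_j=\max_{m\le n\le m+2^j}\|a_n-a_m\|,\qquad s_j^2=2^{-j}\sum_{n=m}^{m+2^j-1}E_n,\qquad F_j^2=\sum_{M_i\le2^j}\frac{d(a_m,S_i)^2}{M_i}.$$

Taking $z=P_i(a_m)$ in (A6), we obtain

$$\|a_{n+1}-a_m\|^2-\|a_n-a_m\|^2\le2\sum_{i\in I_n}\|u_{i,n}\|\,d(a_m,S_i)+2E_n.$$

Consider the sum of $\|u_{i,n}\|d(a_m,S_i)$ over $m\le n<m+2^j$ and $i\in I_n$. By Cauchy–Schwarz, the sets with $M_i\le2^j$ contribute at most $2^js_jF_j$. At the one remaining iteration, $d(a_m,S_i)\le d(a_n,S_i)+D_j$, so its contribution is at most $E_n/2+\sqrt{2E_n}\,D_j$. Hence

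$$D_j^2\le2^j(2s_jF_j+3s_j^2)+2\sqrt2\,2^{j/2}s_jD_j,$$

and therefore $D_j^2\le2^j(4s_jF_j+14s_j^2)$.

The two sets with $M_i=2^j$ are activated in this window, so

$$F_j^2-F_{j-1}^2\le4\cdot2^{-j}D_j^2+2s_j^2\le16s_jF_j+58s_j^2.$$

It follows that $F_j-F_{j-1}\le20s_j$. This is clear if $F_j\le20s_j$, and otherwise results from dividing by $F_j$.

With $J=\lceil\log_2N\rceil$, we conclude that

$$\Phi(a_m)\le\tfrac14F_J^2+\tfrac12\,2^{-J}R^2\le100J\sum_{j=1}^Js_j^2+\frac{R^2}{2N}.$$

For each $j$, the sum of $s_j^2$ over all $m$ is at most $H$. Summing over $m<N$ proves (i).

(ii) Translate so that the sets are vector subspaces, and put $Q_i=\mathrm{Id}-P_i$. By (A6), $u_{i,n}\in S_i^\perp$. Let $N=2^J$ and

$$A=\sum_{M_i\le N}\frac{Q_i}{M_i},\qquad Y=\sum_{n<N}\langle Aa_n\mid a_n\rangle.$$

It suffices to prove $Y\le cH$ and let $J\to+\infty$.

If $z_i\in S_i^\perp$ and $B$ is a bounded operator, then

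$$\Big\|B\sum_{M_i\le N}z_i\Big\|^2\le\|BA^{1/2}\|^2\sum_{M_i\le N}M_i\|z_i\|^2.\tag{A7}$$

Indeed, $\sum_i\langle z_i\mid Q_iB^*y\rangle\le(\sum_iM_i\|z_i\|^2)^{1/2}\|A^{1/2}B^*y\|$ for every $y$.

Put $K=96$. For $0\le j\le J$, let $\Pi_j$ be the spectral projector of $A$ for $[0,K2^{-j}]$, and let $B_j=(2^jA\Pi_j)^{1/2}$. Since $\|A\|\le2$, we have $\Pi_0=\mathrm{Id}$. Summing geometric series in the spectral representation gives

$$\Big\|\sum_jB_j^2\Big\|\le2K,\qquad\Big\|\sum_j2^jB_j^2A\Big\|\le2K^2,\qquad\|B_jA^{1/2}\|^2\le K^22^{-j}.\tag{A8}$$

Let $\mathcal D_j$ be the partition of $\{0,\dots,N-1\}$ into cells of $2^j$ consecutive integers. We claim that

$$\Omega:=\sum_{j=0}^J\sum_{D\in\mathcal D_j}\max_{k,n\in D}\|B_j(a_n-a_k)\|^2\le cH.\tag{A9}$$

For $M_i\le N$, spread each step over its cell by setting $v_{i,m}=u_{i,k}/M_i$, where $k$ is the activation of $S_i$ in the cell of length $M_i$ containing $m$. Put $v_{i,m}=0$ if $M_i>N$, and $v_m=\sum_iv_{i,m}$. Then $\sum_{m<N}\sum_iM_i\|v_{i,m}\|^2\le H$.

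For $k<n$ in $D\in\mathcal D_j$, with $m$ ranging over $[k,n[$,

$$a_n-a_k=\sum_mv_m+\sum_{M_i\le2^j}\sum_m(u_{i,m}-v_{i,m})+\sum_{M_i>2^j}\sum_mu_{i,m}-\sum_{M_i>2^j}\sum_mv_{i,m}.$$

For each of these four terms, we bound $\|B_j(\cdot)\|^2$ uniformly in $k,n\in D$ and then sum over $D$ and $j$.

- The first gives at most $2^j\sum_{m\in D}\|B_jv_m\|^2$. By (A7) with $B=(\sum_j2^jB_j^2)^{1/2}$ and (A8), the total is at most $2K^2H$.
- In the second, complete cells of length $M_i$ cancel. For each $i$ there remain at most two vectors $u_{i,m}$, $m\in D$, with coefficients in $[-1,1]$. By (A7) and (A8), the bound is $2K^2\sum_{M_i\le2^j}M_i2^{-j}\sum_{m\in D}\|u_{i,m}\|^2$. The total is at most $4K^2H$.
- The third has at most two nonzero summands, so it gives at most $2\sum_{m\in D}\sum_i\|B_ju_{i,m}\|^2$. The total is at most $4KH$.
- For the fourth, $\sum_{m\in D}\sum_{M_i>2^j}1/M_i=2$, so Cauchy–Schwarz gives at most $2\sum_{m\in D}\sum_iM_i\|B_jv_{i,m}\|^2$. The total is at most $4KH$.

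This proves (A9).

Now let $M_i=2^j\le N$ and $n\in D\in\mathcal D_j$, and let $k$ be the activation of $S_i$ in $D$. Since $Q_i\le2^jA$, we have $\|Q_i\Pi_jz\|\le\|B_jz\|$ for all $z$. Hence

$$\|Q_ia_n\|^2\le4\big(\|Q_ia_k\|^2+\|B_j(a_n-a_k)\|^2+\|(\mathrm{Id}-\Pi_j)a_n\|^2+\|(\mathrm{Id}-\Pi_j)a_k\|^2\big).$$

Divide by $M_i$ and sum over $i$ and $n$. This gives $Y\le4(H+2\Omega+Y_1+Y_2)$, where $Y_1$ and $Y_2$ come from the last two terms.

The projectors $\Delta_r=\Pi_r-\Pi_{r+1}$ are mutually orthogonal, and $\mathrm{Id}-\Pi_j=\sum_{r<j}\Delta_r$. On the range of $\Delta_r$ we have $A\ge K2^{-r-1}$. Consequently $\|\Delta_rz\|\le\|B_rz\|$ for all $z$, and

$$X:=\sum_{n<N}\sum_{r<J}2^{-r}\|\Delta_ra_n\|^2\le2Y/K.$$

Since $\sum_{M_i>2^r}1/M_i=2^{1-r}$, we have $Y_1\le2X$.

Next, $Y_2$ is the sum of $\|\Delta_ra_k\|^2$ over $r<J$ and over the activations $(i,k)$ with $k<N$ and $2^r<M_i\le N$. A cell $D\in\mathcal D_r$ contains at most two such activations, and for each of them

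$$\|\Delta_ra_k\|^2\le2^{1-r}\sum_{n\in D}\|\Delta_ra_n\|^2+2\max_{n\in D}\|B_r(a_n-a_k)\|^2.$$

Thus $Y_2\le4X+4\Omega$. Altogether,

$$Y\le4H+24\Omega+24X\le4H+24\Omega+Y/2,$$

and (A9) yields $Y\le cH$. ◊

*Proof of Theorem 5:* Take $M=\lfloor\sqrt N\rfloor\ge4/\varepsilon$, and let $j$ be the least integer with $2^{j-1}\ge2M$. By (15), every activation of the $j$th pair is at distance at least $2M$ from every activation of the $(j+1)$th pair. Each $n$ is therefore at distance at least $M$ from all activations of one of these pairs. Their sets have weights at least $1/(32M)$. Hence any problem with property (12) satisfies

$$\Phi(a_n)\ge c\,\varepsilon^4M/N\qquad(n<N),$$

which gives (19). The problem (A4) thus proves (i).

For (ii), we reproduce the orbit (10) with extrapolated exact projections. The differences $\ell_n(a_n)-\ell_k(a_n)$, $k\ne n$, are positive and continuous on the compact set of parameters $[\varepsilon,2-\varepsilon]^N$. Before running the strategy, we can therefore fix $\eta>0$ such that they are always at least $2\eta$. Let $e$ be a unit vector orthogonal to $p_0,q_0,e_1,\dots,e_{N-1}$.

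For given parameters, take $V_i$ as in (A4) and define

$$S_i=\{a\in V_i+\mathbb Re\mid\eta\,G(a)\le(-1)^i\langle a\mid e\rangle\},\qquad g_i=d(\cdot,S_i).$$

These sets are finite dimensional polyhedral cones, and the problem is normalized.

Let $n<N$ and $i\in I_n$, and put

$$\eta_n=\eta\exp(-\tau_n\cot\theta),\qquad s=\frac{\eta_n\langle a_n\mid\nu_n\rangle}{1+\eta_n^2}>0.$$

The half-space $\{a\mid\eta\,\ell_n(a)\le(-1)^i\langle a\mid e\rangle\}$ contains $S_i$, and the projection of $a_n$ onto it is

$$y_i=a_n-s\big(\eta_n\nu_n-(-1)^ie\big).$$

This point lies in $V_i+\mathbb Re$. Since $\|y_i-a_n\|\le\eta$ and the forms $\ell_k$ are 1-Lipschitz, we also have $G(y_i)=\ell_n(y_i)$. Therefore $y_i\in S_i$, and so $y_i=P_i(a_n)$.

Both activated sets are violated, and their indices have opposite parities. With weights $1/2$, the averaged step is $-s\eta_n\nu_n$ and $L_n=1+\eta_n^{-2}$. Thus (3) becomes

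$$a_{n+1}=a_n-(\lambda_n/L_n)\langle a_n\mid\nu_n\rangle\nu_n.$$

The points $y_i$, and hence the data seen by the strategy at iteration $n$, depend only on $\mu_0,\dots,\mu_{n-1}$. We may therefore define recursively $\mu_n=\lambda_n/L_n\in[\varepsilon,2-\varepsilon]$ and then form the sets for these parameters. The orbit of the resulting problem is (10).

Finally, $a_n$ and $V_i$ are orthogonal to $e$, so $d(a_n,S_i)\ge d(a_n,V_i)$. Proposition 2(ii) gives (12), and (19) follows. ◊
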